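# Optimal Frobenius error rates for direct estimation of multiple sparse covariance matrices from compositional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Microbiome studies record relative abundances, while the parameter of interest is often the covariance matrix of the latent log abundances in each of several populations. Molstad, Ekvall and Suder proposed a convex estimator of these matrices. Their bound on the squared off-diagonal error is at least of order $p^2\log(p)/n$, however sparse the matrices are. In this article, we obtain the optimal rate. Suppose that $H$ matrices of size $p\times p$ have $s$ nonzero off-diagonal entries, located in $\tilde s$ distinct positions. For sub-Gaussian log abundances and $n\ge 8\log(Hp)$ samples per population, a suitably tuned two-step version of their estimator has off-diagonal risk of order $\{\tilde s\log(ep^2/\tilde s)+s\log(eH\tilde s/s)\}/n$. The maximum degree of the combined network may be any fixed fraction of $p-2$ below one quarter, and one quarter cannot be increased. Under a mild condition on $n$, no estimator has a better rate, even if the abundances are observed. The original estimator attains the same rate when the covariance matrices are well conditioned and either $H$ is bounded or the degree is a small enough fraction of $p$. We show by example that, without an eigenvalue condition, the original estimator can violate even the bounds previously stated for it.

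## 1 Introduction

A sequencing experiment reveals the proportions of the microbes in a sample but not their absolute amounts. The observation is therefore a composition $X=(X_1,\dots,X_p)^\top$ with
$$X_j=W_j\Big/\sum_{k=1}^pW_k,\qquad j\in[p]=\{1,\dots,p\},$$
where the positive vector $W$, called the basis, is latent (Aitchison, 1982). Dependence between microbes is commonly described by the basis covariance matrix $\Omega^*=\mathrm{Cov}(\log W)$. Let $\omega^*$ be its diagonal. What can be estimated immediately is the variation matrix, with entries $\Theta^*_{jk}=\mathrm{Var}\{\log(X_j/X_k)\}$, which satisfies
$$\Theta^*=\omega^*\mathbb 1_p^\top+\mathbb 1_p\omega^{*\top}-2\Omega^*.$$
Adding $u\mathbb 1_p^\top+\mathbb 1_pu^\top$ to $\Omega^*$ does not change $\Theta^*$. Sparsity is thus needed to identify $\Omega^*$, as well as to reduce variance.

Molstad, Ekvall and Suder (2024), henceforth MES, fit this identity by penalized least squares under a positive definiteness constraint. Write $A^-$ for $A$ with its diagonal set to zero, and let $s$ be the number of nonzero entries of $\Omega^{*-}$. Their Theorem 5.1 assumes sub-Gaussian log abundances, $o(p)$ nonzero entries per row, and $\log p=o(n)$. It states that, with probability tending to one,
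$$\frac{\|[\widehat\Omega-\Omega^*]^-\|_F}{\sqrt p}+\|\widehat\omega-\omega^*\|_2\lesssim\sqrt{\frac{s\log p}{pn}}+\sqrt{\frac{p\log p}{n}}.\tag{1}$$
For the off-diagonal entries, which define the network, (1) gives a squared error of order $p^2\log(p)/n$. Their Theorem 5.2, for $H$ populations with bounded log abundances and a pure group lasso penalty, gives $p^2(H+\log p)/n$. Neither rate benefits from sparsity. MES suggest that $s\log(p)/n$ should hold for one population. They also conjecture that adding a lasso penalty improves the bound for several populations when many zeros are not shared.

In this article, we address both questions. Our results, all for sub-Gaussian log abundances, are as follows.

1. We show that a two-step version of the MES estimator has off-diagonal risk of order $\psi/n$ and diagonal risk of order $Hp/n$, where
$$\psi=\tilde s\log(ep^2/\tilde s)+s\log(eH\tilde s/s).\tag{2}$$
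Here $s$ counts nonzero off-diagonal entries over all populations, and $\tilde s$ counts the positions they occupy. For $H=1$, the rate is $s\log(ep^2/s)/n$. We need $n\ge8\log(Hp)$, tuning parameters chosen according to $(s,\tilde s)$, and maximum degree at most $(1-\eta)(p-2)/4$ for some $\eta>0$.
2. We prove the same rates for the MES estimator itself when the covariance matrices are well conditioned. If $H$ is unbounded, we also need the degree to be a small enough fraction of $p$, which their assumptions imply.
3. We show that some such extra condition is necessary. There is a sequence of models satisfying the assumptions of MES along which (1) fails by a factor of order $p^{1/12}$.
4. We prove matching minimax lower bounds when $n$ exceeds $1+s/(Hp)$ by logarithmic factors, and we show that consistent estimation is impossible at degree $\lceil p/4\rceil$.

## 2 Methodology

### 2.1 Multiple basis covariance matrix estimation

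We use the notation of MES and assume $p\ge3$. Population $h\in[H]$ has basis covariance matrix $\Omega^*_{(h)}$ and sample size $n_{(h)}$, and $n=\min_hn_{(h)}$. The $(j,k)$th entry of $\widehat\Theta_{(h)}$ is the sample variance, with divisor $n_{(h)}$, of $\log(X_j/X_k)$ in that population.

By a tensor we mean an array $\Omega\in\mathbb R^{H\times p\times p}$ with symmetric slices $\Omega_{(h)}$. Its fibers are the vectors $\Omega_{\cdot jk}\in\mathbb R^H$, and $\omega\in\mathbb R^{H\times p}$ collects the diagonals $\omega_{(h)}$. The norm $\|\cdot\|_F$ and inner product $\langle\cdot,\cdot\rangle$ are taken entrywise. For $\lambda,\gamma,\epsilon\ge0$, define
$$R(\Omega)=\sum_{j\ne k}\big(\lambda\|\Omega_{\cdot jk}\|_1+\gamma\|\Omega_{\cdot jk}\|_2\big),\qquad\mathcal F=\{\Omega:\Omega_{(h)}\succcurlyeq\epsilon I_p\text{ for all }h\},$$
$$\Phi(\Omega)=\frac18\sum_{h=1}^H\|\widehat\Theta_{(h)}-\omega_{(h)}\mathbb 1_p^\top-\mathbb 1_p\omega_{(h)}^\top+2\Omega_{(h)}\|_F^2+R(\Omega).$$
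The MES estimator is
$$\widehat\Omega\in\operatorname*{arg\,min}_{\Omega\in\mathcal F}\Phi(\Omega).\tag{3}$$
The factor $1/8$ only rescales their tuning parameters. If a minimizer is not unique, our results hold for every choice.

### 2.2 Positive definiteness

The constraint in (3) can do statistical harm. The loss is flat in the directions $u\mathbb 1_p^\top+\mathbb 1_pu^\top$, so the cheapest way to remove a negative eigenvalue may be a long move in one of them.

**Proposition 1.** *Let $H=1$ and $\epsilon\in[0,1)$. There is a sequence of models with $p\to\infty$, $n=p^2$, $|\log W_j|\le3$, $\Omega^*\succcurlyeq I_p$, and $o(p)$ nonzero entries in every row of $\Omega^*$, with the following property. If $\tau=\lambda+\gamma\asymp\sqrt{\log(p)/n}$, then with probability tending to one,*
$$\|\widehat\omega-\omega^*\|_2\ge\tfrac14p^{7/12}\tau\qquad\text{and}\qquad\|[\widehat\Omega-\Omega^*]^-\|_F\ge\tfrac14p^{13/12}\tau.$$

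The bound (1) would give orders $p^{1/2}\tau$ and $p\tau$. Hence Theorems 5.1 and 5.2 of MES need a further assumption. The largest eigenvalue of $\Omega^*$ diverges in our example, and we will see that an eigenvalue condition is enough.

Alternatively, one can estimate the variances before imposing the constraint. Let $\check\Omega$ minimize $\Phi$ over all tensors, and set
$$\check S_{(h)}=\big(\check\omega_{(h)}\mathbb 1_p^\top+\mathbb 1_p\check\omega_{(h)}^\top-\widehat\Theta_{(h)}\big)/2.$$
For a weight $\mu\ge1$, define the two-step estimator
$$\bar\Omega=\operatorname*{arg\,min}_{\Omega\in\mathcal F}\Big\{\frac12\|[\Omega-\check S]^-\|_F^2+\frac\mu2\|\omega-\check\omega\|_F^2+R(\Omega)\Big\}.\tag{4}$$
Both steps are convex. For $H=\mu=1$, the second step is the method of Xue, Ma and Zou (2012) applied to $\check S$.

The objective in (4) separates over $\omega$ and $\Omega^-$, and it equals $\Phi$ when $\omega=\check\omega$. Its unconstrained minimizer is therefore $\check\Omega$. In particular, if $\check\Omega\in\mathcal F$, then $\bar\Omega=\check\Omega$ is also a solution of (3).

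### 2.3 Existing estimators and error bounds

Cao, Lin and Li (2019) threshold the centered log-ratio covariance matrix. With $s_0$ nonzero entries per row, they obtain the spectral norm rate $s_0\{\sqrt{\log(p)/n}+s_0/p\}$. Its second term is an approximation error that does not decrease with $n$. He et al. (2021) and Li et al. (2023) give robust versions, Fang et al. (2015) propose another penalized criterion, and Zhang, Wang and Lin (2023) treat precision matrices. These works concern one population. Our bounds contain no approximation error.

Rates of the form (2) are known for doubly sparse means and regression coefficients (Abramovich and Grinshtein, 2013; Cai, Zhang and Zhou, 2022). Building on Bellec, Lecué and Tsybakov (2018), Li, Zhang and Yin (2023) show that the sparse group lasso attains such a rate under a restricted eigenvalue condition. Our tuning parameters have the same form as theirs.

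That theory does not give (2) here, because the restricted eigenvalue degenerates. To see this, let $H=1$, let the network be $d$-regular with adjacency matrix $A$, and take $\Delta=e_1\mathbb 1_p^\top+\mathbb 1_pe_1^\top+2A/d$. At least half of the $L_1$ norm of $\Delta^-$ lies on the network, and $\|\Delta^-\|_F^2\ge2(p-1)$. Yet the second derivative of the loss along $\Delta$ is only $4p/d$.

We instead combine a robust null space property, in the sense of Foucart and Rauhut (2013, Chapter 4), with a row-by-row use of the optimality conditions. The use of a degree bound to separate sparse from low-rank matrices goes back to Chandrasekaran et al. (2011).

## 3 Statistical properties

Let $G=\{(j,k):j\ne k,\ \Omega^*_{\cdot jk}\ne0\}$, and let $d=\max_j|\{k:(j,k)\in G\}|$ be its maximum degree. Let $\tilde s$ be an upper bound on $|G|$ and $s$ an upper bound on the number of nonzero entries of $\Omega^{*-}$, with $1\le\tilde s\le p^2$ and $\tilde s\le s\le H\tilde s$. We use the following assumptions.

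**A1.** (Sub-Gaussian log abundances). The observations are independent, and identically distributed within each population. For all $h$ and $j$, $\mathbb E\exp\{(\log W_{(h)j}-\mathbb E\log W_{(h)j})^2/L^2\}\le2$. Also, $\Omega^*\in\mathcal F$.

**A2.** (Maximum degree). For some $\eta\in(0,1)$, $4d\le(1-\eta)(p-2)$.

**A3.** (Sample size). $n\ge8\log(Hp)$.

For the estimator (3) only, we need one more assumption. In it, $c_0$ is a sufficiently large universal constant.

**A4.** (Conditioning). For some $\rho\ge1$ and $\kappa\ge c_0L^2\sqrt{\log(Hp)/n}$, we have $\kappa I_p\preccurlyeq\Omega^*_{(h)}-\epsilon I_p\preccurlyeq\rho\kappa I_p$ for all $h$.

The tail condition in **A1** concerns only the marginal distributions. Unlike MES, we do not require $p\to\infty$, $d/p\to0$, $H/n\to0$, or bounded log abundances. Below, $c_1$ and $b$ are sufficiently large constants depending only on $\eta$, and
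$$\delta=\lambda\sqrt s+\gamma\sqrt{\tilde s},\qquad\mu^*=\min\{p,\ 1+n\delta^2/(L^4Hp)\}.$$
All proofs are in the Appendix.

### 3.1 Error bounds for a single population

When $H=1$ the two penalties coincide, so we may take $\lambda=0$.

**Theorem 3.1.** *Let $H=1$ and suppose **A1**–**A3** hold. Let $\lambda=0$ and $\gamma\ge c_1L^2\sqrt{\log(ep^2/s)/n}$.*

*(a) If $1\le\mu\le\mu^*$, then*
$$\mathbb E\|[\bar\Omega-\Omega^*]^-\|_F^2\le bs\gamma^2,\qquad\mathbb E\|\bar\omega-\omega^*\|_2^2\le b\Big(\frac{L^4p}n+\frac{s\gamma^2}\mu\Big).$$

*(b) If **A4** holds, then*
$$\mathbb E\|[\widehat\Omega-\Omega^*]^-\|_F^2\le b\rho^2s\gamma^2,\qquad\mathbb E\|\widehat\omega-\omega^*\|_2^2\le b\Big(\frac{L^4p}n+\frac{\rho^2s\gamma^2}p\Big).$$

*With probability at least $1-bL^4/(n\gamma^2)$, the off-diagonal bound in (b), and that in (a) for $\mu=1$, also hold without the expectation.*

Take $\gamma$ to be a large multiple of $\sqrt{\log(p)/n}$, as MES do, and let $L$ and $\rho$ be bounded. Then part (b) gives $\|[\widehat\Omega-\Omega^*]^-\|_F\lesssim\sqrt{s\log(p)/n}$ with probability tending to one. This is the bound they suggested, and it is smaller than the one implied by (1) by a factor of $p/\sqrt s$. Part (a) gives the same bound for $\bar\Omega$ under their original assumptions.

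### 3.2 Error bounds for multiple populations

Our main result allows both penalties to be active.

**Theorem 3.2.** *Suppose **A1**–**A3** hold and that, for some $q\in[1,H]$,*
$$\lambda\ge c_1L^2\sqrt{\frac{\log(H/q)}n},\qquad\gamma\ge c_1L^2\sqrt{\frac{q+\log(p^2/\tilde s)}n},\qquad\lambda\sqrt s\le(\lambda+\gamma)p.\tag{5}$$

*(a) If $1\le\mu\le\mu^*$, then*
$$\mathbb E\|[\bar\Omega-\Omega^*]^-\|_F^2\le b\delta^2,\qquad\mathbb E\|\bar\omega-\omega^*\|_F^2\le b\Big(\frac{L^4Hp}n+\frac{\delta^2}\mu\Big).$$

*(b) Suppose **A4** holds. Let $K=\rho$ if $d\le p/(32\rho)$, and $K=\rho\sqrt H$ otherwise. Then*
$$\mathbb E\|[\widehat\Omega-\Omega^*]^-\|_F^2\le bK^2\delta^2,\qquad\mathbb E\|\widehat\omega-\omega^*\|_F^2\le b\Big(\frac{L^4Hp}n+\frac{K^2\delta^2}p\Big).$$

To obtain the rate (2), choose
$$\lambda=c_1L^2\sqrt{\log(H\tilde s/s)/n},\qquad\gamma=c_1L^2\sqrt{\psi/(\tilde sn)},\qquad\mu=\mu^*.\tag{6}$$
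Then $\lambda\sqrt s\le\gamma\sqrt{\tilde s}\le\gamma p$, so (5) holds with $q=s/\tilde s$, and $\delta^2\le4c_1^2L^4\psi/n$. Since $\psi\le p^2+H\tilde s\le2Hp^2$, we get
$$\mathbb E\|[\bar\Omega-\Omega^*]^-\|_F^2\lesssim\frac{L^4\psi}n,\qquad\mathbb E\|\bar\omega-\omega^*\|_F^2\lesssim\frac{L^4Hp}n.\tag{7}$$
Under **A4**, the same bounds hold for $\widehat\Omega$ with an extra factor $K^2$. The simpler weight $\mu=1$ already gives the first bound in (7), and total risk of order $L^4(\psi+Hp)/n$.

Two other choices are of interest. With $q=H$ we may take $\lambda=0$, the case studied by MES, and obtain the rate $\tilde s\{H+\log(p^2/\tilde s)\}/n$. With $q=1$, the parameters $\lambda\asymp\sqrt{\log(H)/n}$ and $\gamma\asymp\sqrt{\log(p)/n}$ do not depend on the sparsity. Whenever $s\le p^2$, they give the rate $(s\log H+\tilde s\log p)/n$.

Compared with our bound for $\lambda=0$, the choice (6) replaces $H\tilde s$ by $s\log(eH\tilde s/s)$, which is much smaller when $s\ll H\tilde s$. This is an improvement of the kind MES conjectured.

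### 3.3 Optimality

Let $\mathcal G$ be the class of models with $\log W_{(h)}\sim\mathrm N_p(0,\Omega^*_{(h)})$, all eigenvalues in $[1/2,3/2]$, sparsity bounds $(s,\tilde s)$, and $d\le p/200$.

**Theorem 3.3.** *There are universal constants $c,c_2>0$ such that the following holds. Let $p\ge200$, $\tilde s\ge2$, and $n_{(h)}=n\ge c_2\{s/(Hp)+\log(Hp)\}\log^2(Hp)$ for all $h$. Then every estimator $\Omega'$, even one computed from the latent abundances, satisfies*
$$\sup_{\mathcal G}\mathbb E\|[\Omega'-\Omega^*]^-\|_F^2\ge\frac{c\psi}n,\qquad\sup_{\mathcal G}\mathbb E\|\omega'-\omega^*\|_F^2\ge\frac{cHp}n.$$

In this setting, if $\epsilon\le1/4$, then **A1**–**A4** hold on $\mathcal G$ with $\kappa=1/4$ and $K=\rho=6$. Thus (3) and (4), tuned by (6), are both minimax rate optimal on $\mathcal G$ for every $H$. The estimator (4) remains so when the degree bound is relaxed to **A2**. In these classes, observing only compositions costs at most a constant factor in risk.

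The constant $1/4$ in **A2** is also sharp.

**Proposition 2.** *For every $p\ge3$ there are covariance matrices $\Omega^1$ and $\Omega^2$, with eigenvalues in $[1/2,3/2]$ and maximum degree at most $\lceil p/4\rceil$, such that $\|[\Omega^1-\Omega^2]^-\|_F^2\ge1/24$ and $X$ has the same distribution under $\log W\sim\mathrm N_p(0,\Omega^1)$ and $\log W\sim\mathrm N_p(0,\Omega^2)$.*

## 4 Discussion

The criterion of MES adapts to both shared and population-specific sparsity, but the point at which positive definiteness is imposed matters. Imposing it after the variances have been estimated preserves the optimal rate. Imposing it within the criterion does so under the conditions of Theorem 3.2(b), and can fail for ill-conditioned matrices.

Several questions remain. The tuning (6) depends on $L$, $\eta$, $s$ and $\tilde s$, and we have not analyzed cross-validation. We do not know the best dependence on $\rho$ in Theorem 3.2(b), or whether the factor $\sqrt H$ is needed at large degrees. Finally, **A2** restricts the union of the $H$ networks. It would be useful to obtain (7) while restricting each network separately.

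## Appendix: Proofs

Throughout, $C$ denotes a constant that depends at most on $\eta$ and may change from line to line.

### A.1 Notation and a null space property

For $u\in\mathbb R^{H\times p}$, write $u_j\in\mathbb R^H$ for its columns and $u_{(h)}\in\mathbb R^p$ for its rows. Define linear maps by
$$(\mathcal Au)_{\cdot jk}=u_j+u_k,\qquad(\mathcal LM)_{\cdot jk}=M_{\cdot jk}-(M_{\cdot jj}+M_{\cdot kk})/2,$$
$$(\mathcal A^\dagger M)_j=\frac1{p-2}\sum_{k:k\ne j}M_{\cdot jk}-\frac1{2(p-1)(p-2)}\sum_{k\ne l}M_{\cdot kl}.$$
The last map is the least squares fit that appears in Proposition 1 of MES. The following facts are checked directly.

- Every tensor satisfies $M=\mathcal LM+\mathcal Au$ with $u_j=M_{\cdot jj}/2$. Also $\mathcal{LA}=0$ and $\mathcal A^\dagger\mathcal Au=u$.
- Each slice of $[M-\mathcal A\mathcal A^\dagger M]^-$ has zero row sums.
- $\|\mathcal Au\|_F\le2\sqrt p\|u\|_F$ and $\|\mathcal A^\dagger M\|_F\le C\|M\|_F/\sqrt p$.
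- $\|[\mathcal Au]^-\|_F^2\ge2(p-2)\|u\|_F^2$.
- The absolute values of the coefficients defining $(\mathcal A^\dagger M)_j$ sum to at most $7/2$.

Whenever we write $M=r+\mathcal Au$, we mean $r=\mathcal LM$.

Let $S_{(h)}$ be the unobserved sample covariance matrix of the log abundances, with divisor $n_{(h)}$. Then $\widehat\Theta=-2\mathcal LS$, so
$$\Phi(\Omega)=\tfrac12\|\mathcal L(\Omega-S)\|_F^2+R(\Omega).$$
If $\lambda+\gamma>0$, then $\Omega^-$ and $\mathcal L\Omega$ are bounded on each sublevel set of $\Phi$. Hence so is $\Omega$, and minimizers exist.

The scalar case of the next lemma is a discrete form of Problem B6 of the 2003 Putnam competition.

**Lemma A.1.** *For all $u$, $\ \sum_{j\ne k}\|u_j+u_k\|_2\ge(p-2)\sum_j\|u_j\|_2$.*

*Proof.* The norm $\|x\|_2$ is a constant times the average of $|\theta^\top x|$ over unit vectors $\theta$, so we may assume $H=1$. With $\phi_t(x)=\mathrm{sign}(x)\mathbf 1(|x|>t)$, we have $|x+y|=\int_0^\infty|\phi_t(x)+\phi_t(y)|\,dt$. So we may also assume $u_j\in\{-1,0,1\}$. If $k_+$ entries equal $1$ and $k_-$ entries equal $-1$, then the sum over all $p^2$ pairs is
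$$2k_+^2+2k_-^2+2(k_++k_-)(p-k_+-k_-)\ge p(k_++k_-).$$
The diagonal pairs contribute $2(k_++k_-)$. ∎

Let $R_1$ be the part of the penalty on the true support:
$$R_1(M)=\lambda\sum_{(h,j,k):\,j\ne k,\ \Omega^*_{hjk}\ne0}|M_{hjk}|+\gamma\sum_{(j,k)\in G}\|M_{\cdot jk}\|_2.$$
By Cauchy–Schwarz, $R_1(M)\le\delta\|M\|_F$. If $\Omega^-=\Omega^{*-}$, then the triangle inequality gives
$$R(\Omega)-R(\Omega+M)\le2R_1(M)-R(M).\tag{8}$$

**Lemma A.2.** *Under **A2**, every tensor satisfies $R_1(M)\le(1/2-\eta/4)R(M)+C\delta\|\mathcal LM\|_F$.*

*Proof.* Write $M=r+\mathcal Au$, $m=|G|$ and $N=\sum_{j\ne k}\|M_{\cdot jk}\|_2$. Let $d_j$ be the degree of $j$ in $G$. We first show that
$$\sum_{(j,k)\in G}\|M_{\cdot jk}\|_2\le(1/2-\eta/4)N+C\sqrt m\|r\|_F.\tag{9}$$
The left side is at most $\sqrt m\|r\|_F+2\sum_jd_j\|u_j\|_2$.

Suppose $m\ge\eta(p-1)(p-2)/4$. Then $p\le C\sqrt m$, and Lemma A.1 gives
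$$2\sum_jd_j\|u_j\|_2\le\frac{2d}{p-2}(N+p\|r\|_F)\le\frac{1-\eta}2N+C\sqrt m\|r\|_F.$$

Otherwise, use $u=\mathcal A^\dagger M-\mathcal A^\dagger r$. For the first term,
$$2\sum_jd_j\|(\mathcal A^\dagger M)_j\|_2\le\Big\{\frac{2d}{p-2}+\frac m{(p-1)(p-2)}\Big\}N\le\Big(\frac12-\frac\eta4\Big)N.$$
For the second, $\sum_jd_j^2\le pm$ gives $\sum_jd_j\|(\mathcal A^\dagger r)_j\|_2\le\sqrt{pm}\,\|\mathcal A^\dagger r\|_F\le C\sqrt m\|r\|_F$. This proves (9).

Inequality (9) handles the group penalty. For the lasso penalty, apply (9) to each slice separately, with $G$ replaced by the support of $\Omega^{*-}_{(h)}$. If this support has size $m_h$, then $\sum_h\sqrt{m_h}\|r_{(h)}\|_F\le\sqrt s\|r\|_F$. Adding the bounds proves the lemma. ∎

### A.2 Decomposition of the noise

Each entry of $S-\Omega^*$ is an average of centered sub-exponential variables, minus a product of two centered sample means. The product has sub-exponential norm at most a universal multiple of $L^2/n$. By Bernstein's inequality (Vershynin, 2018, Sections 2.7–2.8), there is a universal $C_0$ such that, with $\sigma=C_0L^2/\sqrt n$,
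$$\mathbb P(|S_{hjk}-\Omega^*_{hjk}|>\sigma x)\le4\exp\{-\min(x^2,x\sqrt n)\},\qquad x\ge0.\tag{10}$$
Put $x_0=\sqrt{8\log(Hp)}$, so that $x_0\le\sqrt n$ by **A3**. We take $c_1\ge100C_0/\eta$ and $c_0\ge50C_0$.

**Lemma A.3.** *Under **A1**, **A3** and (5), there are random tensors $D$, $\xi$ and $\zeta$, where $D$ has diagonal slices and $\xi,\zeta$ have zero diagonals, such that $\mathcal L(S-\Omega^*-D)=\xi+\zeta$ and:*

*(i) $\langle\xi,\mathcal Au\rangle=0$ for all $u$, and $|\langle\xi,M\rangle|\le(\eta/4)R(M)$ for all $M$;*

*(ii) $\mathbb E\|\zeta\|_F^4\le C\sigma^4\tilde s^2$;*

*(iii) $|D_{hjj}|\le8\sigma x_0$ and $\mathbb ED_{hjj}^2\le C\sigma^2$ for all $h,j$.*

*Proof.* Let $a=\sqrt{\log(H/q)}$ and $g=\sqrt{8q+4\log(p^2/\tilde s)}$. Fix $(j,k)$, allowing $j=k$. The vector $Y=(S-\Omega^*)_{\cdot jk}/\sigma$ has independent coordinates. Define
$$Y'_h=Y_h\mathbf 1(|Y_h|\le x_0),\qquad V_h=\mathrm{sign}(Y'_h)(|Y'_h|-a)_+,$$
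and let $V'$ be the projection of $V$ onto the Euclidean ball of radius $g$.

For $x\ge x_0$, (10) gives $\mathbb P(|Y_h|>x)\le4e^{-xx_0}$. Integrating,
$$\mathbb E\|Y-Y'\|_2^4\le H\sum_h\mathbb E(Y_h-Y'_h)^4\le CH^2e^{-x_0^2/2}\le Cp^{-4}.$$
Next, $\mathbb P(|Y'_h|>x)\le4e^{-x^2}$ for all $x\ge0$, so $\mathbb P(V_h^2>x)\le4(q/H)e^{-x}$. It follows that $\mathbb Ee^{V_h^2/2}\le1+4q/H$, and by independence $\mathbb Ee^{\|V\|_2^2/2}\le e^{4q}$. Therefore
$$\mathbb E\|V-V'\|_2^4\le\mathbb E(\|V\|_2^2-g^2)_+^2\le8e^{4q-g^2/2}=8\tilde s^2/p^4.$$

Define a tensor $F$ by $F_{\cdot jk}=\sigma(Y'-V+V')$, and let $F'=S-\Omega^*-F$. We have shown that $\mathbb E\|F'_{\cdot jk}\|_2^4\le C\sigma^4\tilde s^2/p^4$. Set $\zeta=\mathcal LF'$. Then (ii) follows from $\|\zeta\|_F^4\le p^2\sum_{j,k}\|\zeta_{\cdot jk}\|_2^4$.

Let $D$ and $\xi$ be the diagonal and off-diagonal parts of $F-\mathcal A\mathcal A^\dagger F$. Then $S-\Omega^*-D=\xi+\mathcal A\mathcal A^\dagger F+F'$, and applying $\mathcal L$ gives the stated identity. The rows of $\xi$ sum to zero, so $\langle\xi,\mathcal Au\rangle=0$.

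Each fiber of $D+\xi$ is a linear combination of fibers of $F$, with nonrandom coefficients whose absolute values sum to at most $8$. Since $|F_{hjk}|\le\min(\sigma x_0,|S_{hjk}-\Omega^*_{hjk}|)$, (iii) follows from (10). Finally, $\|Y'-V\|_\infty\le a$ and $\|V'\|_2\le g$. Hence, by (5), for every $x\in\mathbb R^H$,
$$|\xi_{\cdot jk}^\top x|\le8\sigma(a\|x\|_1+g\|x\|_2)\le(\eta/4)(\lambda\|x\|_1+\gamma\|x\|_2).$$
This completes (i). ∎

From now on, let
$$\widetilde\Omega=\Omega^*+D,\qquad\delta_+=(\delta+\|\zeta\|_F)^2/\delta.$$
If $q\le H/e$, then $\lambda\ge\sigma$. Otherwise, $\gamma^2\tilde s\ge\sigma^2q\tilde s\ge\sigma^2s/e$. Together with (ii), this shows that
$$\sigma^2s\le C\delta^2,\qquad\mathbb E\delta_+^2\le C\delta^2.\tag{11}$$

### A.3 Control of the unidentified directions

The next lemma bounds the part of the error that the loss can see. It also gives an $L_1$-type bound on the remaining part.

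**Lemma A.4.** *Suppose **A1**–**A3** and (5) hold. If $\Phi(\Omega')\le\Phi(\widetilde\Omega)$ and $\Omega'-\widetilde\Omega=r+\mathcal Au$, then*
$$\|r\|_F+\sum_j\|u_j\|_2\le C\delta_+.$$

*Proof.* Let $\Delta=\Omega'-\widetilde\Omega$ and $t=\delta+\|\zeta\|_F$, so that $t\le\delta_+$. Expanding $\Phi$ and using (8),
$$\tfrac12\|r\|_F^2\le\langle\xi+\zeta,r\rangle+2R_1(\Delta)-R(\Delta).$$
By Lemma A.3, $\langle\xi,r\rangle=\langle\xi,\Delta\rangle\le(\eta/4)R(\Delta)$. Lemma A.2 then gives
$$\tfrac12\|r\|_F^2+(\eta/4)R(\Delta)\le Ct\|r\|_F.$$
Thus $\|r\|_F\le Ct$ and $R(\Delta)\le Ct^2$. By Lemma A.1,
$$(p-2)\sum_j\|u_j\|_2\le\sum_{j\ne k}\|\Delta_{\cdot jk}-r_{\cdot jk}\|_2\le\frac{R(\Delta)}{\lambda+\gamma}+p\|r\|_F.$$
The last condition in (5) implies $\delta\le2(\lambda+\gamma)p$, and the result follows. ∎

We need to strengthen this to a bound on $\sqrt p\|u\|_F$. The following deterministic lemma is the main step.

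**Lemma A.5.** *Suppose **A2** holds and $\gamma>0$. Let $\Omega'-\widetilde\Omega=r+\mathcal Au$, let $Z$ be a subgradient of $R$ at $\Omega'$, and define*
$$z_j=\sum_{k:k\ne j}Z_{\cdot jk},\qquad y_{hj}=u_{hj}\mathbf 1(u_{hj}z_{hj}\le0).$$
*Then*
$$\sqrt p\|y\|_F\le\frac{2d}p\sqrt p\|u\|_F+8\Big(\|r\|_F+\sum_k\|u_k\|_2\Big).$$

*Proof.* Fix $j$ with $y_j\ne0$, and write $x=u_j$ and $v_k=r_{\cdot jk}+u_k$. Define $t\in\mathbb R^H$ by
$$t_h=\frac{y_{hj}|x_h|}{\lambda+\gamma|x_h|/\|x\|_2}\quad\text{if }y_{hj}\ne0,\qquad t_h=0\quad\text{otherwise}.$$
Then $z_j^\top t\le0$, and
$$\lambda|t_h|\le y_{hj}^2,\qquad\gamma\|t\|_2\le\|y_j\|_2\|x\|_2,\qquad\Big\{\lambda\,\mathrm{sign}(x)+\frac{\gamma x}{\|x\|_2}\Big\}^\top t=\|y_j\|_2^2.\tag{12}$$
For $k\ne j$, write $Z_{\cdot jk}=\lambda U+\gamma V$, where $U$ and $V$ are subgradients of $\|\cdot\|_1$ and $\|\cdot\|_2$ at $\Omega'_{\cdot jk}$.

If $(j,k)\in G$, we use only $\|U\|_\infty\le1$ and $\|V\|_2\le1$. By (12),
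$$Z_{\cdot jk}^\top t\ge-\|y_j\|_2^2-\|y_j\|_2\|x\|_2.$$

If $(j,k)\notin G$, then $\Omega'_{\cdot jk}=x+v_k$. We have $U_h=\mathrm{sign}(x_h)$ unless $|(v_k)_h|\ge|x_h|$. Therefore
$$\lambda|U_h-\mathrm{sign}(x_h)|\,|t_h|\le2|y_{hj}|\,|(v_k)_h|.$$
Also $\big\|V-x/\|x\|_2\big\|_2\le2\|v_k\|_2/\|x\|_2$, including when $x+v_k=0$. By (12) and Cauchy–Schwarz,
$$Z_{\cdot jk}^\top t\ge\|y_j\|_2^2-4\|y_j\|_2\|v_k\|_2.$$

Summing over $k\ne j$ and dividing by $\|y_j\|_2$ gives
$$(p-1-2d)\|y_j\|_2\le d\|u_j\|_2+4\sum_{k:k\ne j}\big(\|r_{\cdot jk}\|_2+\|u_k\|_2\big).$$
This also holds when $y_j=0$. By **A2**, $p-1-2d\ge p/2$. Taking the Euclidean norm over $j$ and applying Cauchy–Schwarz to the terms in $r$ proves the lemma. ∎

Now let $\check\Omega$ be any unconstrained minimizer of $\Phi$, and write $\check\Omega-\widetilde\Omega=r+\mathcal Au$. The negative gradient of the loss at $\check\Omega$ is a subgradient $Z$ of $R$. It is orthogonal to the range of $\mathcal A$, because $\mathcal{LA}=0$. Since $\langle Z,\mathcal Aw\rangle=2\langle z,w\rangle$ for all $w$, we get $z=0$ and hence $y=u$. As $2d/p\le1/2$, Lemmas A.4 and A.5 give
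$$\sqrt p\|u\|_F\le C\delta_+,\qquad\|\check\Omega-\widetilde\Omega\|_F\le C\delta_+.\tag{13}$$

### A.4 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.2(a).* Let $J$ be the set of $(h,j)$ for which row $j$ of $\Omega^{*-}_{(h)}$ is nonzero. Then $|J|\le\min(s,Hp)$. Define $\Omega^\circ$ to equal $\Omega^*$, except that
$$\Omega^\circ_{hjj}=\max(\widetilde\Omega_{hjj},\epsilon)\qquad\text{for }(h,j)\notin J.$$
Only $1\times1$ diagonal blocks have changed, so $\Omega^\circ\in\mathcal F$. Also $|\Omega^\circ_{hjj}-\Omega^*_{hjj}|\le|D_{hjj}|$.

Let $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ be the inner product and norm that give weight $\mu$ to diagonal entries and weight one to the others. The objective in (4) is $\frac12\|\Omega-\check S\|_\mu^2+R(\Omega)$. With $\Delta=\bar\Omega-\Omega^\circ$, optimality and (8) give
$$\tfrac12\|\Delta\|_\mu^2\le\langle\check S-\Omega^\circ,\Delta\rangle_\mu+2\delta\|\Delta\|_\mu-R(\Delta).$$
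Since $\check S=\mathcal LS+\mathcal A(\check\omega/2)$, we have, with $u$ as in (13),
$$\check S-\Omega^\circ=\xi+\zeta+\mathcal Au+(\widetilde\Omega-\Omega^\circ).$$

The term in $\xi$ contributes at most $R(\Delta)$. Because $\mu\le p$, we have $\|\zeta+\mathcal Au\|_\mu\le\|\zeta\|_F+\sqrt{8p}\|u\|_F\le C\delta_+$. The tensor $\widetilde\Omega-\Omega^\circ$ is diagonal and agrees with $D$ on $J$. At $(h,j)\notin J$ its entry is either zero, or it is negative and $\Omega^\circ_{hjj}=\epsilon$. In the latter case $\Delta_{hjj}\ge0$. So the entries outside $J$ contribute at most zero, and
$$\|\Delta\|_\mu^2\le C\Big(\delta_+^2+\mu\sum_{(h,j)\in J}D_{hjj}^2\Big).\tag{14}$$

By (11) and $\mu\le\mu^*$, we have $\mu\sigma^2\min(s,Hp)\le C\delta^2$. Hence $\mathbb E\|\Delta\|_\mu^2\le C\delta^2$. Both claims now follow, since $\Delta^-=[\bar\Omega-\Omega^*]^-$ and $\|\bar\omega-\omega^*\|_F\le\|D\|_F+\|\Delta\|_\mu/\sqrt\mu$. ∎

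*Proof of Theorem 3.2(b).* By **A4** and Lemma A.3(iii), $|D_{hjj}|\le\kappa/2$. Hence
$$(\kappa/2)I_p\preccurlyeq\widetilde\Omega_{(h)}-\epsilon I_p\preccurlyeq2\rho\kappa I_p.\tag{15}$$
In particular $\widetilde\Omega\in\mathcal F$, and Lemma A.4 applies to $\widehat\Omega-\widetilde\Omega=r+\mathcal Au$. We will show that
$$\sqrt p\|u\|_F\le CK\delta_+.\tag{16}$$
This suffices by (11), because $\|[\widehat\Omega-\Omega^*]^-\|_F\le\|r\|_F+2\sqrt p\|u\|_F$ and $\|\widehat\omega-\omega^*\|_F\le\|D\|_F+2\|u\|_F$.

The smallest eigenvalue of $u_{(h)}\mathbb 1_p^\top+\mathbb 1_pu_{(h)}^\top$ is $\mathbb 1_p^\top u_{(h)}-\sqrt p\|u_{(h)}\|_2$. Since $\widehat\Omega_{(h)}\succcurlyeq\epsilon I_p$, (15) implies
$$\sqrt p\|u_{(h)}\|_2\le2\rho\kappa+\|r_{(h)}\|_F+|\mathbb 1_p^\top u_{(h)}|.\tag{17}$$
The Euclidean norm over $h$ of the last term is $\|\sum_ju_j\|_2\le C\delta_+$.

*The bound with $K=\rho\sqrt H$.* If $\check\Omega\in\mathcal F$, then $\widehat\Omega$ is itself an unconstrained minimizer, and (13) gives (16). If $\check\Omega\notin\mathcal F$, then (15) and (13) give $\kappa/2\le\|\check\Omega-\widetilde\Omega\|_F\le C\delta_+$. Substituting this into (17) and taking the Euclidean norm over $h$ gives (16).

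*The bound with $K=\rho$.* Suppose $d\le p/(32\rho)$. By the optimality conditions for (3) and $\mathcal{LA}=0$, there is a subgradient $Z$ of $R$ at $\widehat\Omega$ such that
$$\langle z,w\rangle\le0\qquad\text{whenever }\widehat\Omega-\mathcal Aw\in\mathcal F.\tag{18}$$
Here $z$, and $y$ below, are defined as in Lemma A.5.

Fix $h$, and suppose first that $\|r_{(h)}\|_F+2\sqrt p\|y_{(h)}\|_2\le\kappa/2$. By (15), replacing $u_{(h)}$ with $y_{(h)}$ leaves $\widehat\Omega$ in $\mathcal F$. So (18) gives $\sum_jz_{hj}(u_{hj}-y_{hj})\le0$. Every term with $u_{hj}\ne y_{hj}$ is strictly positive, so $u_{(h)}=y_{(h)}$.

If instead $\kappa<2\|r_{(h)}\|_F+4\sqrt p\|y_{(h)}\|_2$, we substitute this into (17). In both cases,
$$\sqrt p\|u_{(h)}\|_2\le8\rho\sqrt p\|y_{(h)}\|_2+5\rho\|r_{(h)}\|_F+|\mathbb 1_p^\top u_{(h)}|.$$
Taking the Euclidean norm over $h$ and applying Lemmas A.4 and A.5,
$$\sqrt p\|u\|_F\le\frac{16\rho d}p\sqrt p\|u\|_F+C\rho\delta_+.$$
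Since $16\rho d/p\le1/2$, (16) follows. ∎

*Proof of Theorem 3.1.* Apply Theorem 3.2 with $H=q=1$ and $\tilde s=s$, so that $\delta^2=s\gamma^2$ and $K=\rho$. By Markov's inequality, $\|\zeta\|_F^2+\sum_JD_{hjj}^2\le\delta^2$ with probability at least $1-C\sigma^2/\gamma^2$. On this event $\delta_+\le4\delta$, and the last assertion follows from (14) and (16). ∎

### A.5 Proof of Proposition 1

*The model.* Let $m\to\infty$, and set $\ell=2^{m^3}$, $p=m\ell$, $n=p^2$ and $a=p^{-1/3}$. Split $[p]$ into blocks $B_1,\dots,B_m$ of size $\ell$. Choose $A\subset B_1$ with $|A|=\lfloor\sqrt p\rfloor$, and let $A'=B_1\setminus A$. Writing $\mathbb 1_B$ for the indicator vector of a set $B$, define
$$f_1=\mathbb 1_A+a\mathbb 1_{B_1},\qquad f_i=\mathbb 1_{B_i}\ \ (i\ge2),\qquad\log W=\varepsilon+\sum_{i=1}^m\varepsilon'_if_i.$$
Here the $\varepsilon'_i$ and the coordinates of $\varepsilon$ are independent uniform random signs. Then $|\log W_j|\le3$, $\Omega^*=I_p+\sum_if_if_i^\top$, and $d/p\le1/m$.

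We have $m=O\{(\log p)^{1/3}\}$ and $\tau\asymp\sqrt{\log p}/p$. Hence $\ell\tau\to\infty$ and $\tau/a^2\to0$. All statements below are for large $m$.

*A lower bound on the objective.* Let $\beta=(\ell-1)/(p-\ell)\to0$ and $\tau'=(1+\beta)\tau$. Define
$$\Omega^0=\Omega^*+\tau I_p-\tau'\sum_i\mathbb 1_{B_i}\mathbb 1_{B_i}^\top.$$
Its entries are positive within blocks and zero between blocks. The matrix $Z=-\mathcal L(\Omega^0-\Omega^*)$ has off-diagonal entries $\tau$ within blocks and $-\beta\tau$ between blocks. Its rows sum to zero, and $\langle Z,\Omega^0\rangle=R(\Omega^0)$.

Write $\widehat\Omega-\Omega^0=r+\mathcal Au$. Let $N$ be the sum of $|\widehat\Omega_{jk}|$ over pairs in different blocks. Since $\langle Z,r\rangle=\langle Z,\widehat\Omega-\Omega^0\rangle$,
$$\begin{aligned}\Phi(\widehat\Omega)-\Phi(\Omega^0)&=\tfrac12\|r\|_F^2-\langle\mathcal L(S-\Omega^*),r\rangle+R(\widehat\Omega)-\langle Z,\widehat\Omega\rangle\\&\ge\tfrac14\|r\|_F^2-\|\mathcal L(S-\Omega^*)\|_F^2+(1-\beta)\tau N.\end{aligned}\tag{19}$$
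By (10), $\mathbb E\|\mathcal L(S-\Omega^*)\|_F^2=O(p^2/n)=O(1)=o(\ell^2\tau^2)$.

*A feasible point with nearly the same objective.* Let $t=\tau'/a$ and $\Omega^1=\Omega^0-t(\mathbb 1_A\mathbb 1_p^\top+\mathbb 1_p\mathbb 1_A^\top)$. For $x\in\mathbb R^p$, put $\alpha_1=f_1^\top x$, $\alpha_2=\mathbb 1_{B_1}^\top x$ and $\alpha_3=\sum_{i\ge2}\mathbb 1_{B_i}^\top x$. Using $\mathbb 1_A^\top x=\alpha_1-a\alpha_2$ and Cauchy–Schwarz,
$$x^\top(\Omega^1-I_p)x\ge\alpha_1^2+\tau'\alpha_2^2+\frac{1-\tau'}m\alpha_3^2-2t\alpha_1\alpha_2-2t\alpha_1\alpha_3+2\tau'\alpha_2\alpha_3.$$
Rescale the three variables so that this quadratic form has unit diagonal. Its off-diagonal coefficients are then of orders $\sqrt\tau/a$, $t\sqrt m$ and $\sqrt{\tau m}$, which all tend to zero. Thus $\Omega^1\succcurlyeq I_p$, and $\Omega^1\in\mathcal F$.

The loss is the same at $\Omega^1$ and $\Omega^0$, so
$$\Phi(\widehat\Omega)-\Phi(\Omega^0)\le R(\Omega^1)-R(\Omega^0)\le2\tau t|A|p=O(\tau^2p^{11/6})=o(\ell^2\tau^2).$$
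With (19), this gives
$$\|r\|_F=o_P(\ell\tau),\qquad N=o_P(\ell^2\tau).\tag{20}$$

*The constraint forces $u$ to be large.* Let $\bar u_P$ denote the mean of $u$ over a set $P$. For distinct $P,Q\in\{A',B_2,B_3\}$, average the identity $\widehat\Omega_{jk}=r_{jk}+u_j+u_k$ over $P\times Q$. By (20), $\bar u_P+\bar u_Q=o_P(\tau)$. These three relations imply $\bar u_{A'}=o_P(\tau)$.

Let $v=(1+a)\mathbb 1_{A'}/|A'|-a\mathbb 1_A/|A|$. Then $f_i^\top v=0$ for all $i$, $\mathbb 1_p^\top v=1$, and $\|v\|_2^2=O(1/\ell)=o(\tau)$. Also $|v^\top rv|\le\|r\|_F\|v\|_2^2=o_P(\tau)$. Therefore
$$0\le v^\top\widehat\Omega v=(1+\tau)\|v\|_2^2-\tau'+v^\top rv+2(1+a)\bar u_{A'}-2a\bar u_A=-\tau'-2a\bar u_A+o_P(\tau).$$
With probability tending to one, then, $|\bar u_A|\ge\tau/(3a)$, and so $\|u\|_2\ge p^{7/12}\tau/4$.

The first claim follows from $\widehat\omega-\omega^*=2u-\beta\tau\mathbb 1_p$. The second follows from
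$$\|[\widehat\Omega-\Omega^*]^-\|_F\ge\sqrt{2(p-2)}\|u\|_2-\|r\|_F-p\tau'.\qquad∎$$

### A.6 Proofs of Theorem 3.3 and Proposition 2

We use two standard results.

- *Fano's inequality* (Duchi and Wainwright, 2013). Let $B$ be a random parameter with mutual information $I$ with the data, and let $\widehat B$ be an estimator. Suppose an event determined by $(B,\widehat B)$ has prior probability at most $\pi_0<1$ for each fixed value of $\widehat B$. Then its probability is at most $(I+\log2)/\log(1/\pi_0)$.
- *The matrix Bernstein inequality* (Tropp, 2012). Let $Y_i$ be independent, centered, symmetric $p\times p$ matrices with spectral norms at most $t$, and let $v=\|\sum_i\mathbb EY_i^2\|$. Then $\mathbb P(\|\sum_iY_i\|\ge x)\le2p\exp\{-x^2/(2v+2tx/3)\}$.

*Proof of Theorem 3.3.* Define
$$p'=\lfloor p/200\rfloor,\quad m=\min(\lfloor\tilde s/2\rfloor,p'^2),\quad M=\lfloor p'^2/m\rfloor,\quad q=\lfloor s/\tilde s\rfloor,\quad Q=\lfloor H/q\rfloor.$$
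Then $m\asymp\tilde s$, $mq\asymp s$, $M\asymp p^2/\tilde s$ and $Q\asymp H\tilde s/s$. Hence
$$\Lambda:=mq\log32+\frac m2\log M+\frac{mq}4\log Q\asymp\psi.$$
Let $N_0=2^{25}$, and define $\theta>0$ by $\theta^2=\Lambda/(5nmqN_0^2)$. Note that $\theta^2\le C\log(Hp)/n$.

*The prior.* Take two disjoint subsets of $[p]$ of size $p'$. From the $p'^2$ pairs joining them, form $m$ disjoint cells of $M$ pairs each. Also form $q$ disjoint groups of $Q$ populations each.

Generate a tensor $B$ by independent uniform choices, as follows. In each cell, choose a pair $\{j,k\}$. Then, for each group, choose a population $h$ in it and a value $B_{hjk}=B_{hkj}$ from $\{\pm\theta,\pm2\theta,\dots,\pm N_0\theta\}$. All other entries are zero. The matrices $\Omega^*_{(h)}=I_p+B_{(h)}$ satisfy the sparsity and degree conditions of $\mathcal G$.

Each $B_{(h)}$ is a sum over cells of independent centered matrices of norm at most $N_0\theta$, whose squares are diagonal. Their variance parameter is at most $N_0^2\theta^2p'/(MQ)\le C\theta^2s/(Hp)$. By the matrix Bernstein inequality and a union bound, $\max_h\|B_{(h)}\|\le1/2$ with probability at least $1/2$, provided $c_2$ is large. We condition the prior on this event, so that it is supported on $\mathcal G$.

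*Probability of agreement.* Fix a possible value $B'$ of $B$. Say that $B$ is close to $B'$ if they agree in at least $3mq/4$ of the $mq$ nonzero upper triangular entries of $B$. In that case, at least $m/2$ cells have at least $q/2$ agreements each.

Before conditioning, the cells are independent, and each has at least $q/2$ agreements with probability at most $M^{-1}2^q(2N_0Q)^{-q/2}$. So $B$ is close to $B'$ with probability at most
$$2^mM^{-m/2}(2^{24}Q)^{-mq/4}\le e^{-\Lambda}.$$
After conditioning, this probability is at most $2e^{-\Lambda}$.

*Conclusion.* When $\|B_{(h)}\|\le1/2$, the Kullback–Leibler divergence of $\mathrm N_p(0,I_p+B_{(h)})$ from $\mathrm N_p(0,I_p)$ is at most $\|B_{(h)}\|_F^2/2$. Thus $I\le nmqN_0^2\theta^2=\Lambda/5$.

Given an estimator $\Omega'$, let $\widehat B$ be a possible value of $B$ nearest to $\Omega'^-$. Since $\log2\le\Lambda/5$, Fano's inequality shows that $B$ is close to $\widehat B$ with probability at most $1/2$. When it is not close,
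$$\|\Omega'^--B\|_F^2\ge\tfrac14\|\widehat B-B\|_F^2\ge mq\theta^2/16\asymp\psi/n.$$
This proves the first bound.

For the second, consider diagonal matrices whose $Hp$ diagonal entries lie in $\{1,1+1/(2\sqrt n)\}$. Two such models that differ in one entry have divergence at most $1/8$ in one direction, and hence total variation distance at most $1/4$. Assouad's lemma (Tsybakov, 2009, Section 2.7) then gives risk at least $cHp/n$. ∎

*Proof of Proposition 2.* Partition $[p]$ into sets $P_1,\dots,P_4$ of size at most $\lceil p/4\rceil$. Let $u_j=1/(4p)$ on $P_1\cup P_2$, and $u_j=-1/(4p)$ elsewhere. Write $\mathcal Au=M_1+M_2$, where $M_1$ keeps the blocks $P_i\times P_i$. Then $M_2$ is supported on $P_1\times P_2$, $P_3\times P_4$ and their transposes.

Set $\Omega^1=I_p+M_1$ and $\Omega^2=I_p-M_2$. Both have maximum degree at most $\lceil p/4\rceil$. The entries of $M_1$ and $M_2$ are at most $1/(2p)$ in absolute value, so all eigenvalues lie in $[1/2,3/2]$.

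Because $\Omega^1-\Omega^2=\mathcal Au$, the log-ratios have the same Gaussian distribution under both models, and the log-ratios determine $X$. Finally, $\|[\mathcal Au]^-\|_F^2\ge2(p-2)\|u\|_2^2=(p-2)/(8p)\ge1/24$. ∎
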